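# Sharp Moment Bounds for Intersection Counts and an Application to Curves of Bounded Turn

Claude

*Autonomous unpublished manuscript*

***Abstract*—The expected number of times that a random line meets a plane curve is proportional to the length of the curve. We ask how many moments of this number are finite when the turn (total absolute curvature) of the curve is bounded, and we show that the answer is exactly four. For a random circle the answer is six, and it remains six for random algebraic curves of any higher degree. These are cases of one theorem, which gives the critical moment for each order of smoothness and shows that it is itself finite. As applications, we determine the $L^q$ losses under which a curve of bounded turn is PAC learnable from random lines, and the sample size required by the classical estimator of length.**

***Index Terms*—Crofton formula, curves, moments, PAC model, stochastic geometry, total curvature.**

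## I. Introduction

Let $c$ be a curve in the unit square, and let $n(\ell,c)$ be the number of its intersections with a uniformly drawn line $\ell$ that meets the square. Crofton's formula [14] says that $E\,n(\ell,c)$ is half the length of $c$. Length controls no higher moment, as one sees by running $k$ times around a circle of length $1/k$.

Kulkarni, Mitter, Tsitsiklis, and Zeitouni [9] used such counts as the samples in a learning problem. They proved that the class $C_{K,L}$ of curves with turn at most $K$ and length at most $L$ is probably approximately correct (PAC) learnable. The labels in their problem are unbounded, and they deal with this by bounding the labels of approximating polygons instead. This leaves a basic question about the samples themselves. How large can the labels be, that is, which moments of $n(\ell,c)$ does a bound on the turn control?

The earlier results known to us do not go past the second moment for curves with two derivatives. The second moment can be written as a double integral over the curve [5], [15], and the counting function of a curve of finite turn was studied by Richardson [13]. Higher moments have been obtained from additional smoothness, for level sets by Yomdin [17] and for Gaussian fields in [2] and [8]. The closest result is that of Armentano *et al.* [3, Theorem 2.1], which refines [12]. For a $C^s$ graph and a random graph whose value and first $m-1$ derivatives have a bounded joint density, with $m\le s+1$, it gives the integer moments of order less than $ms-m(m-1)/2-1$. For lines, the threshold is $2s-2$. A curve of finite turn, on the other hand, need not even be $C^1$.

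We show that a curve of bounded turn has a bounded fourth moment and that no function growing faster than $n^4$ need be integrable. More generally, suppose that the $(s-1)$st derivative of a graph has bounded variation, and that the random graph is drawn from a nondegenerate family with $m$ parameters, where $s,m\ge2$. Then the last moment that must be finite has order

$$s\min(m,\,2s-1).$$

Finite turn is the case $s=2$. Thus, lines give four moments, circles give six, and further parameters give nothing more.

The proof has two main steps. An overlap bound in parameter space controls the intersections that occur at one scale. This does not suffice at the critical exponent, where every scale could contribute equally. We therefore also show that oscillations at different scales use up essentially disjoint parts of the turn.

Finally, we return to the setting of [9]. We show that $C_{K,L}$ is learnable under $L^q$ loss if and only if $q<4$. We also find the order of the sample size at which the empirical estimate of length is uniformly accurate over the class.

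## II. Regular Families of Curves

Throughout, $s,m\ge2$ are integers, and $|S|$ is the Lebesgue measure of $S$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

**Definition 1:** *Regular Family:* Let $T$ be a compact interval, let $\Theta\subset R^d$ be a compact cube, and let $u_\theta(x)$ be a $C^\infty$ function of $(x,\theta)$ near $T\times\Theta$. The family is *$m$-regular* if the derivative of

$$\theta\mapsto\big(u_\theta(x),u_\theta'(x),\ldots,u_\theta^{(m-1)}(x)\big)$$

has rank $m$ at every point of $T\times\Theta$.

For example, the lines $\theta_1+\theta_2x$ form a 2-regular family. An $m$-regular family is also $m'$-regular for $m'<m$.

**Definition 2:** *Variation of Order $s$:* We write $f\in BV^s(T)$ if $f$ is an $(s-1)$-fold primitive of a function of bounded variation. The least total variation of such a function is denoted by $V_s(f)$. We put

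$$n(\theta,f)=\#\{x\in T: f(x)=u_\theta(x)\}.$$

For smooth $f$, we have $V_s(f)=\int_T|f^{(s)}|$. The upper bounds will use only the following local properties of a regular family.

**Lemma 1:** Let $u$ be $m$-regular. In suitable affine coordinates on $R^d$, each point of $T\times\Theta$ has a neighborhood $T'\times Q\times Q'$, where $|T'|\le1$ and $Q\subset R^m$ is a cube of diameter at most one, with the following property. There is an $A\ge1$ such that, whatever values in $Q'$ are given to the last $d-m$ parameters, the resulting family on $T'\times Q$ satisfies

$$\big|\{\theta\in Q:|u_\theta(x_i)-y_i|\le h_i,\ 1\le i\le m\}\big|\le \frac{A\prod_i h_i}{\prod_{i<j}|x_i-x_j|},\tag{1}$$

$$|\theta-\theta'|\,\min_{i\ne j}|x_i-x_j|^{m-1}\le A\max_i|u_\theta(x_i)-u_{\theta'}(x_i)|\tag{2}$$

for all distinct $x_1,\ldots,x_m\in T'$, all $y_i$, and all $h_i\ge0$, and also

$$|u_\theta^{(s)}|\le A,\qquad |u_\theta^{(s)}-u_{\theta'}^{(s)}|\le A|\theta-\theta'|,\qquad \partial u/\partial\theta_1>0.\tag{3}$$

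*Proof:* Choose coordinates so that, at the given point, the derivative of $(u^{(i)}/i!)_{0\le i<m}$ in the first $m$ parameters is the identity. Then (3) holds nearby. Consider the vector of divided differences

$$\Phi(\theta)=\big(u_\theta[x_1],u_\theta[x_1,x_2],\ldots,u_\theta[x_1,\ldots,x_m]\big).$$

A divided difference of order $i$ is an average of $u^{(i)}/i!$. On a small neighborhood, $D\Phi$ is therefore within $1/2$ of the identity in norm, so that $|\Phi(\theta)-\Phi(\theta')|\ge|\theta-\theta'|/2$.

Now $\Phi(\theta)$ is obtained from $(u_\theta(x_i))_i$ by a triangular matrix with determinant $\pm\prod_{i<j}|x_i-x_j|^{-1}$, which gives (1). The entries of this matrix are bounded by $(\min_{i\ne j}|x_i-x_j|)^{1-m}$, which gives (2). □

## III. Moments of the Number of Intersections

In Sections III-A and III-B, we assume that $m\le2s-1$, that $|T|\le1$ and $\operatorname{diam}Q\le1$, and that (1)–(3) hold on $T\times Q$. We fix a smooth $f$ with $V_s(f)\le V$ and put

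$$B=A+V,\qquad g_\theta=f-u_\theta,\qquad G_\theta=g_\theta^{(s-1)}.$$

Constants depend only on $m$, $s$, $A$, and $V$.

### A. An Overlap Bound

We first bound the set of parameters for which $u_\theta$ stays close to $f$ on many given intervals. Counting overlaps through intersections of tuples follows Córdoba's treatment of the Kakeya problem [7]; see [18] for related bounds for families of curves. Here the intervals may have very different lengths. We handle this with a count of near pairs that is analogous to an estimate on trees in [11].

**Lemma 2:** Let $M$ disjoint subintervals of $T$ be given, each of positive length at most $B/M$, and let $\omega\ge0$. Let $N(\theta)$ be the number of these intervals $I$ on which $|g_\theta|\le\omega|I|^{s-1}$. Then, for integers $1\le t\le M$,

$$|\{N\ge t\}|\lesssim(\omega M)^m\,t^{-ms}\,(t/M)^{3/2}.$$

*Proof:* Put $\beta=m(2s-1-m)/2$. Then $\beta\ge0$, and $\beta\ge1$ if $m=2$. Apply (1) to $m$ equally spaced points of an interval $I$. The parameters for which $I$ is counted have measure $\lesssim\omega^m|I|^\beta$, so

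$$|\{N\ge1\}|\lesssim\omega^mM^{1-\beta}\le(\omega M)^mM^{-2}.$$

This proves the result for $t<2m^2$. Assume from now on that $t\ge2m^2$, and put $\tau=40m^2/t$.

For distinct intervals, define

$$\chi(I,J)=\frac{\sqrt{|I||J|}}{\operatorname{diam}(I\cup J)}.$$

Call the pair *far* if $\chi(I,J)\le\tau$ and *near* otherwise. Fix $I$ and an integer $a\ge0$. All $J$ near $I$ with $2^a|I|\le|J|<2^{a+1}|I|$ lie in one interval of length $2^{(a+3)/2}|I|/\tau$. There are thus at most $2^{(3-a)/2}/\tau$ of them. Summing over $a$, we see that $I$ is near at most $10/\tau$ intervals that are at least as long as $I$.

Among any $t$ of the intervals, the number of ordered $m$-tuples containing a repetition or a near pair is therefore at most

$$\binom m2t^{m-2}\left(t+\frac{20t}{\tau}\right)\le\frac{t^m}{2}.$$

Call the other tuples far.

The midpoints of $I$ and $J$ are at distance at least $\frac12\operatorname{diam}(I\cup J)$. By (1) at the midpoints, the parameters for which all of $I_1,\ldots,I_m$ are counted have measure

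$$\lesssim\omega^m\prod_i|I_i|^{\beta/m}\prod_{i<j}\chi(I_i,I_j).$$

It follows that

$$|\{N\ge t\}|\lesssim t^{-m}\omega^mM^{-\beta}\,\Sigma,\qquad \Sigma=\sum_{\text{far tuples}}\ \prod_{i<j}\chi(I_i,I_j).\tag{4}$$

Let $W$ be the symmetric $M\times M$ matrix whose entries are $\chi(I,J)$ for far pairs and zero otherwise. Suppose that $I,J$ are far and $|J|\ge|I|$. Then $\operatorname{diam}(I\cup J)$ is at least $|I|/\tau$, and it is at least the distance from the midpoint of $I$ to any point of $J$. Hence

$$\sum_{I,J}W_{IJ}^2\le2\sum_I|I|\int_{-\infty}^{\infty}\frac{dx}{\max(|x|,|I|/\tau)^2}=8M\tau.$$

If $m=2$, the Cauchy–Schwarz inequality gives $\Sigma\le M(8M\tau)^{1/2}$. If $m\ge3$, we keep the $m$ factors along the cycle $I_1,I_2,\ldots,I_m,I_1$ and bound the others by $\tau$. Since the squares of the eigenvalues of $W$ sum to at most $8M\tau$, this gives

$$\Sigma\le\tau^{m(m-3)/2}\operatorname{tr}W^m\le\tau^{m(m-3)/2}(8M\tau)^{m/2}.$$

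In both cases, $\Sigma\lesssim t^{-m(m-3)/2}(M/t)^r$ with $r=\max(m,3)/2$. Substituting in (4), we obtain

$$|\{N\ge t\}|\lesssim(\omega M)^mt^{-ms}(t/M)^{m+\beta-r}.$$

The result follows because $m+\beta-r\ge3/2$. □

### B. Oscillations at Different Scales

Let $\nu$ be the measure $(|f^{(s)}|+A)\,dx$ on $T$. Its mass is at most $B$, and it dominates both $dx$ and $|G_\theta'|\,dx$ for every $\theta$.

Call an interval $I$ *active* for $\theta$ if it contains at least $s$ zeros of $g_\theta$. As in [12] and [3], we use Rolle's theorem. Each of $g_\theta,g_\theta',\ldots,G_\theta$ vanishes somewhere in an active interval, so

$$\sup_I|G_\theta|\le\nu(I),\qquad \sup_I|g_\theta|\le|I|^{s-1}\sup_I|G_\theta|.\tag{5}$$

Let $D=\{1,2,4,\ldots\}$. For $t\in D$, let $w_t$ be the supremum of those $w>0$ for which some $\theta$ has $t$ disjoint active intervals, each with $\sup_I|G_\theta|>w$. Put $w_t=0$ if there is no such $w$.

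By (5), $tw_t\le B$. The next lemma shows that this bound can be nearly attained at only a few scales, although $\theta$ may change with the scale. The use of near-disjointness across scales to reach an endpoint is in the spirit of Christ [6].

**Lemma 3:** For $0<\eta\le B$, the number of $t\in D$ with $tw_t>\eta$ is $\lesssim1/\eta$. Consequently,

$$\sum_{t\in D}(tw_t)^{5/4}\lesssim1.$$

*Proof:* Let $\mathcal T$ be a finite set of such $t$, any two of which differ by a factor of at least 32. Since $D$ splits into five classes with this spacing, it suffices to bound $\Lambda=\#\mathcal T$.

For each $t\in\mathcal T$, choose $\theta_t$ and $t$ disjoint active intervals with $\sup_I|G_{\theta_t}|>\eta/t$. Write $g_t,G_t$ for $g_{\theta_t},G_{\theta_t}$. At least $t/2$ of these intervals have $\nu(I)\le2B/t$. In each such interval, choose a closed subinterval $J$ running from a zero of $G_t$ to a nearest point where $|G_t|=\eta/t$. Let $S_t$ be the union of these subintervals. Then $|J|\le2B/t$ and $|G_t(J)|\ge\eta/t$, and by (5),

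$$|g_t|\le2B/t,\qquad |G_t|\le\eta/t\qquad\text{on }S_t.$$

We claim that for $t'>t$ in $\mathcal T$,

$$\sum_J|G_t(J\cap S_{t'})|\le2\eta\,t/t'+C_1t^{-1/(m-1)},\tag{6}$$

where $J$ ranges over the subintervals chosen for $t$. Put $\Delta=g_t-g_{t'}$ and $\sigma=|\theta_t-\theta_{t'}|\le1$. Since $G_t=G_{t'}+\Delta^{(s-1)}$, it follows from (3) that

$$\operatorname{diam}G_t(J\cap S_{t'})\le2\eta/t'+A\sigma|J|.$$

This proves (6) if $\sigma=0$. Otherwise, put $\rho=(4AB/(t\sigma))^{1/(m-1)}$. On $S_t\cap S_{t'}$, we have $|\Delta|\le4B/t$. By (2), this set does not contain $m$ points at mutual distances greater than $\rho$, so it is covered by $m-1$ intervals of length $2\rho$. The intervals $J$ that meet it therefore have total length at most $m(2\rho+4B/t)$. Since $\sigma\rho\le(4AB/t)^{1/(m-1)}$, we obtain (6).

The sets $S_t^*=S_t\setminus\bigcup_{t'\in\mathcal T,\,t'>t}S_{t'}$ are disjoint. Because $\nu$ dominates $|G_t'|\,dx$, inequality (6) gives

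$$\nu(S_t^*)\ge\sum_J|G_t(J\cap S_t^*)|\ge\frac\eta2-\frac{2\eta}{31}-C_1\Lambda t^{-1/(m-1)}.$$

The right side is at least $\eta/4$ when $t\ge(8C_1\Lambda/\eta)^{m-1}$. At most $4B/\eta$ members of $\mathcal T$ can be this large, and the remaining members are distinct powers of two. Thus

$$\Lambda\le4B/\eta+1+m\log_2(1+8C_1\Lambda/\eta),$$

which implies $\Lambda\lesssim1/\eta$. The second assertion follows by grouping the numbers $tw_t$ into the ranges $(2^{-i-1}B,\,2^{-i}B]$. □

### C. The Critical Moment

We can now prove the main result. The proof uses partitions into intervals of equal mass, a device from approximation theory [4].

**Theorem 1:** Let $u$ be an $m$-regular family, and let $p=s\min(m,2s-1)$. Then, for every $V<\infty$,

$$\sup_{V_s(f)\le V}\ \int_\Theta n(\theta,f)^p\,d\theta<\infty.$$

*Proof:* Decreasing $m$ if necessary, we may assume that $m\le2s-1$ and $p=ms$. By compactness, Lemma 1, and Fubini's theorem, it suffices to treat a family on $T\times Q$ as in Sections III-A and III-B, with a bound depending only on $m,s,A,V$.

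Suppose first that $f$ is smooth. Form nested partitions of $T$, the $j$th consisting of $2^j$ disjoint intervals of equal $\nu$ measure. These intervals have length at most $B2^{-j}$. Let $N_j(\theta)$ be the number of them that are active.

If $\sum_jN_j(\theta)$ is finite, each zero of $g_\theta$ lies in a largest inactive partition interval. That interval is either $T$ or one of the two parts of an active interval. Therefore

$$n(\theta,f)\le(s-1)\Big(1+2\sum_{j\ge0}N_j(\theta)\Big).\tag{7}$$

Put $M=2^j$. Lemma 2 with $\omega=B/M$, together with (5), gives $|\{N_j\ge1\}|\lesssim M^{-3/2}$.

Now suppose that $N_j(\theta)\ge2t$ with $t\in D$. Fewer than $t$ of the active intervals can have $\sup_I|G_\theta|>w_t$. At least $t$ of them are thus counted in Lemma 2 with $\omega=\min(w_t,B/M)$. Since $\omega M\le B$, we have $(\omega M)^m\lesssim(w_tM)^{5/4}$, and so

$$|\{N_j\ge2t\}|\lesssim t^{-p}\,(tw_t)^{5/4}\,(t/2^j)^{1/4}.$$

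Define $S(\theta)\ge0$ by $S^p=\sum_j2^{j/8}N_j^{p-1/8}$. The two tail bounds and Lemma 3 give

$$\int_QS^p\,d\theta\lesssim\sum_j2^{j/8-3j/2}+\sum_{t\in D}(tw_t)^{5/4}\sum_{j:\,2^j\ge t}(t/2^j)^{1/8}\lesssim1.$$

Moreover, $N_j\le2^j$, and the definition of $S$ gives $N_j\le S\,(S/2^j)^{1/(8p-1)}$. Using the first bound for $2^j\le S$ and the second for $2^j>S$, we get $\sum_jN_j\lesssim S$. In view of (7), the result holds for smooth $f$.

For general $f$, extend $f^{(s-1)}$ by constants outside $T$ and mollify. This gives smooth $f_i\to f$ uniformly, with $V_s(f_i)\le V$. Recall that $f-u_\theta$ is strictly decreasing in $\theta_1$. For almost every $\theta$, it is therefore nonzero at the ends of $T$, and zero is neither its maximum nor its minimum on any subinterval with rational ends. For such $\theta$, it takes both signs in every neighborhood of each of its zeros. Hence $n(\theta,f)\le\liminf_i n(\theta,f_i)$, and Fatou's lemma completes the proof. □

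The exponent cannot be improved for any regular family with exactly $m$ parameters, even by a slowly growing factor.

**Theorem 2:** Let $u$ and $p$ be as in Theorem 1, and suppose that $d=m$ or $m\ge2s-1$. Let $\psi\ge0$ be nondecreasing with $\limsup_{k\to\infty}\psi(k)/k^p=\infty$, and let $\theta_0$ be interior to $\Theta$. Then there is an $f\in BV^s(T)$ with

$$\int_\Theta\psi(n(\theta,f))\,d\theta=\infty.$$

Both $V_s(f-u_{\theta_0})$ and the $C^{s-1}$ norm of $f-u_{\theta_0}$ can be made arbitrarily small.

*Proof:* Fix a smooth $\phi$ with support in $(0,1)$ that takes the values $1$ and $-1$. Given $v>0$, an integer $k\ge1$, and $J=[x_0,x_0+\lambda]\subset T$, put

$$\varphi(x)=h\sum_{i=0}^{k-1}\phi\big(k(x-x_0)/\lambda-i\big),\qquad h=v\lambda^{s-1}k^{-s}.$$

Then $V_s(\varphi)=vV_s(\phi)$. If $|u_\theta-u_{\theta_0}|<h$ on $J$, then $u_\theta$ meets $u_{\theta_0}+\varphi$ at least $k$ times in $J$. We show that this can be arranged on a set of measure $\gtrsim k^{-p}$ for all large $k$, with a constant independent of $k$.

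If $d=m\le2s-1$, keep $J$ fixed. A ball about $\theta_0$ with radius proportional to $h$ has the required property.

If $m\ge2s-1$, keep $x_0$ fixed and take $\lambda=k^{-s/(s-1)}$, so that $h=v\lambda^{2s-2}$. By Taylor's theorem, it suffices that, for a small constant $\gamma>0$,

$$|\theta-\theta_0|\le\gamma v,\qquad |(u_\theta-u_{\theta_0})^{(i)}(x_0)|\le\gamma v\lambda^{2s-2-i}\quad(0\le i\le2s-3).$$

By regularity, these derivatives form part of a coordinate system near $\theta_0$. The set of such $\theta$ therefore has measure $\gtrsim\lambda^{1+2+\cdots+(2s-2)}=k^{-p}$.

Now choose disjoint intervals $T_1,T_2,\ldots$ in $T$ and numbers $v_i>0$ with small sum. Carry out the construction inside $T_i$ with $v=v_i$, choosing $k_i$ so that $\psi(k_i)$ times the measure just found exceeds $i$. If $\varphi_i$ is the resulting function, then $f=u_{\theta_0}+\sum_i\varphi_i$ has the stated properties. □

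## IV. Curves of Bounded Turn and Length

Let $X$ be the unit square. For $K,L>0$, let $C_{K,L}$ be the class of curves in $X$ with turn at most $K$ and length at most $L$. Curves are parameterized by arc length, and intersections are counted by parameter values.

The turn of a curve is the supremum, over inscribed polygons, of the sum of the exterior angles. When it is finite, it equals the total angular variation of the tangent [1], [16]. We use two consequences. First, a curve of turn at most $K$ can be cut into at most $\lceil K/\alpha\rceil$ arcs of turn at most $\alpha$ [9, proof of Lemma 6]. Second, an arc of turn at most $\alpha\le1$ is a graph over its initial tangent, of a function $f$ on $[0,\lambda]$ with

$$f(0)=0,\qquad |f'|\le4\alpha,\qquad V_2(f)\le4\alpha.\tag{8}$$

### A. Intersections with Lines

Let $P$ be the motion-invariant measure on lines, restricted to those meeting $X$ and normalized. In any orthonormal coordinates, its density on the lines $y=ax+b$ that meet $X$ is $\frac14(1+a^2)^{-3/2}$.

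The extremal curves are zigzags. For $0<\alpha,\lambda\le1$, let $z_k$ be the polygon with vertices

$$\big(i\lambda/k,\ \tfrac12+(-1)^ih\big),\qquad 0\le i\le k,\qquad h=\frac{\alpha\lambda}{4k^2}.$$

Its turn is at most $\alpha$, and its length is at most $2\lambda$. A line whose heights at $x=0$ and $x=\lambda$ differ from $\frac12$ by less than $h$ crosses all $k$ edges. Hence

$$P\big(n(\ell,z_k)\ge k\big)\gtrsim h^2/\lambda\asymp\alpha^2\lambda\,k^{-4}.\tag{9}$$

**Theorem 3:** There is an absolute constant $C$ such that every $c\in C_{K,L}$ satisfies

$$E\,n(\ell,c)^4\le\tfrac12L+CLK^2(1+K).$$

If $L\le1+K$, then for integers $k\ge2+K$, with absolute constants,

$$\sup_{c\in C_{K,L}}P\big(n(\ell,c)\ge k\big)\asymp\frac{LK^2(1+K)}{k^4}.$$

Finally, if $\psi\ge0$ is nondecreasing and $\limsup\psi(k)/k^4=\infty$, then every class $C_{K,L}$ contains a curve with $E\,\psi(n(\ell,c))=\infty$.

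*Proof:* Consider an arc as in (8), and put $f_0(x)=f(\lambda x)/(\alpha\lambda)$ on $[0,1]$. Then $V_2(f_0)\le4$, and a line that meets the graph of $f_0$ twice has $|a|,|b|\le8$. We apply Theorem 1 to these lines with $m=s=2$. Undoing the scaling multiplies $da\,db$ by $\alpha^2\lambda$, so

$$E[n^4;\,n\ge2]\lesssim\alpha^2\lambda.$$

By Crofton's formula, $E[n^4;\,n\le1]$ is at most half the length, for any curve.

If $K\le1$, take $\alpha=K$. If $K>1$, cut $c$ into at most $2K$ arcs of turn at most one, with lengths $L_i$ and counts $n_i$. Then $En_i^4\lesssim L_i$ and $n^4\le(2K)^3\sum_in_i^4$. In both cases,

$$E[n^4;\,n\ge2]\lesssim LK^2(1+K),$$

which gives the two upper bounds.

For the lower bound with $K\le20$, use (9) with $\alpha=\min(K,1)$ and $\lambda=\min(L/2,1)$. For $K>20$, put $r=\lfloor K/5\rfloor$, $\alpha=1$, and $\lambda=\min(L/(2r),1)\asymp L/K$. Traverse $z_{\lceil k/r\rceil}$ a total of $r$ times in alternating directions. The resulting curve has turn at most $r(1+\pi)\le K$ and length at most $L$. By (9), it has at least $k$ intersections with probability $\gtrsim(L/K)(K/k)^4$.

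The last assertion is Theorem 2, applied to a short horizontal segment in the interior of $X$. □

### B. Intersections with Circles and Other Curves

Sampling with curves other than lines was suggested in [9]. Let $\Gamma_\theta=\{z:H(z,\theta)=0\}$, where $H$ is smooth, $\theta$ ranges over an open set $\Omega\subset R^d$, and $\nabla_zH\ne0$ on $\Gamma_\theta\cap X$. Call this family *3-regular* if, at each point of $\Gamma_\theta\cap X$, the second-order Taylor polynomials of the functions $\partial H/\partial\theta_i$ along $\Gamma_\theta$ span a space of dimension three.

Where $\Gamma_\theta$ is a graph $y=u_\theta(x)$, we have $\partial u/\partial\theta_i=-H_{\theta_i}/H_y$, so this agrees with Definition 1. The circles $x^2+y^2+\theta_1x+\theta_2y+\theta_3=0$ are 3-regular because their curvature is nonzero. For any degree at least two, so are the algebraic curves without singular points in $X$, parameterized by their coefficients. Indeed, the functions $\partial H/\partial\theta_i$ then span a space containing $1,\xi,\xi^2$, where $\xi$ is the coordinate along the tangent.

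**Theorem 4:** Let $\Gamma_\theta$ be a 3-regular family, and let $\theta$ have a bounded density with compact support in $\Omega$. Then

$$\sup_{c\in C_{K,L}}E\,n(\Gamma_\theta,c)^6<\infty.$$

Suppose also that the density is bounded away from zero near some $\theta_0$ whose curve meets the interior of $X$. If $\psi\ge0$ is nondecreasing and $\limsup\psi(k)/k^6=\infty$, then $E\,\psi(n(\Gamma_\theta,c))=\infty$ for some $c\in C_{K,L}$.

*Proof:* Cover the product of $X$ and the support by the interiors of finitely many sets $U_i\times\Theta_i$ of two kinds. For the first kind, no $\Gamma_\theta$ with $\theta\in\Theta_i$ meets $U_i$. For the second kind, there are orthonormal coordinates in which $U_i$ lies over an interval $T_i$, and the sets $\Gamma_\theta\cap U_i$ lie in the graphs of a 3-regular family on $T_i\times\Theta_i$ with $|u_\theta'|\le1$.

Cut $c$ into a bounded number of arcs, each of turn at most $1/10$ and of length less than a Lebesgue number of the cover. For each arc, every $\theta$ in the support belongs to some $\Theta_i$ whose $U_i$ contains the arc. It thus suffices to bound $\int_{\Theta_i}n^6\,d\theta$ for an arc contained in a set $U_i$ of the second kind.

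If all tangent lines of the arc make an angle greater than $\pi/4$ with the $x$ axis, the arc meets each graph at most once. Otherwise, all these angles are less than one, and the arc is the graph of a function with $V_2\le1$. We extend this function affinely to $T_i$ and apply Theorem 1 with $s=2$ and $m=3$.

The second assertion is Theorem 2, applied to a short piece of $\Gamma_{\theta_0}$ in the interior of $X$. It holds for every $d$ because $m=2s-1$. □

### C. Connections with Learning and the Estimation of Length

We return to random lines. For $1\le q<\infty$, put

$$d_q(c_1,c_2)=\big(E|n(\ell,c_1)-n(\ell,c_2)|^q\big)^{1/q}.$$

The class is *learnable with respect to $d_q$* if, for all $\epsilon,\delta>0$, some rule that sees a fixed finite number of labeled random lines returns, for every target in the class, a curve within $\epsilon$ of the target with probability at least $1-\delta$. Learnability for $q=1$ is [9, Theorem 7].

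**Theorem 5:** The class $C_{K,L}$ is learnable with respect to $d_q$ if and only if $q<4$.

*Proof:* At the cost of doubling $\epsilon$, we may assume that the rule for $d_1$ returns a member of $C_{K,L}$. By Theorem 3, $d_4$ is bounded on the class. For $q<4$, Hölder's inequality gives

$$d_q^q\le d_1^{(4-q)/3}\,d_4^{4(q-1)/3},$$

so the same rule learns with respect to $d_q$.

For $q\ge4$, fix $\alpha,\lambda$ so that every $z_k$ belongs to the class, and let $c_0=[0,\lambda]\times\{\frac12\}$. By (9), there is a $\gamma>0$ with $d_q(c_0,z_k)\ge d_4(c_0,z_k)\ge\gamma$ for all $k\ge2$.

However, $d_1(c_0,z_k)\to0$. Indeed, the $d_1$ distance from a curve to its chord is half the difference of their lengths, and the distance between two segments is at most half the sum of the distances between their endpoints [9, Lemmas 4 and 1]. For any fixed sample size, $c_0$ and $z_k$ thus produce identical labels with probability tending to one. No rule can then achieve $\epsilon=\gamma/3$ and $\delta=1/3$. □

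The classical estimate of the length $\mathrm L(c)$ from $N$ independent lines is $\hat{\mathrm L}_N=\frac2N\sum_in(\ell_i,c)$. Let $N(\epsilon,\delta)$ be the least $N_0$ such that $|\hat{\mathrm L}_N-\mathrm L(c)|\le\epsilon$ with probability at least $1-\delta$, for each $N\ge N_0$ and each $c\in C_{K,L}$.

**Theorem 6:** For all sufficiently small $\epsilon$ and $\delta$, with constants depending only on $K$ and $L$,

$$N(\epsilon,\delta)\asymp\frac1{\epsilon^2}\ln\frac1\delta+\frac1{\epsilon^{4/3}\delta^{1/3}}.$$

*Proof:* The Fuk–Nagaev inequality [10] states that independent copies $Z_i$ of a centered variable $Z$ satisfy, for $x>0$ and an absolute constant $C$,

$$\Pr\Big(\Big|\sum_{i\le N}Z_i\Big|\ge x\Big)\le\frac{CN\,EZ^4}{x^4}+2\exp\Big(-\frac{x^2}{CN\,EZ^2}\Big).$$

With $x=N\epsilon/2$ and Theorem 3, this gives the upper bound.

For a fixed segment, the sum of the labels is binomial. The standard lower bound for binomial tails gives a failure probability $\gtrsim\exp(-C'N\epsilon^2)$ for a constant $C'$. Hence $N(\epsilon,\delta)\gtrsim\epsilon^{-2}\ln(1/\delta)$.

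Now put $N=N(\epsilon,\delta)$. For small $\delta$, the bound just proved makes $N\epsilon^2$ as large as we wish. Take $c=z_k$ with $k=\lceil N\epsilon\rceil$, where $\alpha,\lambda$ are as in the proof of Theorem 5. Write $n_i=n(\ell_i,c)$, and let $F_i$ be the event that

$$n_i\ge k,\qquad \max_{j\ne i}n_j<k,\qquad 2\sum_{j\ne i}n_j>N(\mathrm L(c)-\epsilon).$$

The last two conditions are independent of the first. By Theorem 3 and Chebyshev's inequality, they fail with probability $\lesssim Nk^{-4}+1/(N\epsilon^2)$, so we may assume that they hold with probability at least $1/2$.

The events $F_i$ are disjoint, and each implies $\hat{\mathrm L}_N>\mathrm L(c)+\epsilon$. By (9), $\delta\gtrsim Nk^{-4}\asymp N^{-3}\epsilon^{-4}$, which gives the second term. □

## V. Discussion

A bound on the turn raises the number of finite moments in Crofton's formula from one to four. The extremal example explains the number. A zigzag with $k$ edges and bounded turn has height of order $k^{-2}$, and each of the two parameters of a line must be correct to this accuracy. The third parameter of a circle raises the exponent to six. There the growth stops, because the zigzag can be shrunk to length $k^{-2}$ without changing its turn. A smooth curve then needs only the right position and direction to cross every edge.

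Theorem 6 shows that rare, nearly tangent lines determine the behavior of the classical length estimator at high confidence. The polynomial dependence on $1/\delta$ belongs to that estimator, since a median of means removes it. The obstruction in Theorem 5, by contrast, applies to every learning rule.

Several questions remain. We have not found the best constant in Theorem 3, and we do not know whether zigzags attain the best asymptotic constant in the tail bound. It would also be interesting to find the critical moments for a surface of bounded total curvature probed by random lines. Our argument does not extend directly to that case, since both Rolle's theorem and the count of near pairs depend on the object being one dimensional.

## References

[1] A. D. Alexandrov and Yu. G. Reshetnyak, *General Theory of Irregular Curves*. Dordrecht: Kluwer, 1989.

[2] M. Ancona and T. Letendre, "Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields," arXiv:2307.10659, 2023.

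[3] D. Armentano, J.-M. Azaïs, F. Dalmao, J. R. León, and E. Mordecki, "On the finiteness of the moments of the measure of level sets of random fields," arXiv:1909.10243, 2019.

[4] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, pp. 331–355, 1967.

[5] A. Chang, D. Dąbrowski, T. Orponen, and M. Villa, "Structure of sets with nearly maximal Favard length," arXiv:2203.01279, 2022.

[6] M. Christ, "Quasiextremals for a Radon-like transform," arXiv:1106.0722, 2011.

[7] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, pp. 1–22, 1977.

[8] L. Gass and M. Stecconi, "The number of critical points of a Gaussian field: Finiteness of moments," arXiv:2305.17586, 2023.

[9] S. R. Kulkarni, S. K. Mitter, J. N. Tsitsiklis, and O. Zeitouni, "PAC learning with generalized samples and an application to stochastic geometry," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 15, pp. 933–942, 1993.

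[10] S. V. Nagaev, "Large deviations of sums of independent random variables," *Ann. Probab.*, vol. 7, pp. 745–789, 1979.

[11] A. Naor and T. Tao, "Random martingales and localization of maximal inequalities," *J. Funct. Anal.*, vol. 259, pp. 731–779, 2010.

[12] D. Nualart and M. Wschebor, "Intégration par parties dans l'espace de Wiener et approximation du temps local," *Probab. Theory Related Fields*, vol. 90, pp. 83–109, 1991.

[13] T. J. Richardson, "Total curvature and intersection tomography," *Adv. Math.*, vol. 130, pp. 1–33, 1997.

[14] L. A. Santaló, *Integral Geometry and Geometric Probability*. Reading, MA: Addison-Wesley, 1976.

[15] S. Steinerberger, "Quadratic Crofton and sets that see themselves as little as possible," arXiv:2211.03259, 2022.

[16] J. M. Sullivan, "Curves of finite total curvature," arXiv:math/0606007, 2006.

[17] Y. Yomdin, "Global bounds for the Betti numbers of regular fibers of differentiable mappings," *Topology*, vol. 24, pp. 145–152, 1985.

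[18] J. Zahl, "On maximal functions associated to families of curves in the plane," arXiv:2307.05894, 2023.
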